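# How many machines can stop on their own in distributed sequential estimation?

Claude

*Autonomous unpublished manuscript*

**Abstract**: In distributed sequential estimation, several machines sample from one regression model, each decides alone when to stop, and their results are merged into a confidence ellipsoid of prescribed size. We ask how far this can shorten the running time before the lack of communication costs extra observations, and we answer the question for normal covariates and errors. Let $n$ be the scale of the ideal sample size. With up to $(n\log n)^{1/3}$ machines, a linear speed-up is possible with an expected excess of order $\sqrt n$ observations, an order that even full communication cannot improve. At this point there is a jump: shortening the running time by a further constant factor raises the minimax excess to at least $n^{2/3}(\log n)^{-1/3}$. For running times $T\to\infty$ of still smaller order, the minimax excess is asymptotic to a constant times $n/\sqrt{T\log T}$, and we characterize the constant. With two covariates it is twice Bernstein's constant from approximation theory.

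## 1 Introduction

Dividing a large data set among several machines is a standard way to save time. When the goal is an estimate of prescribed accuracy, however, the amount of data required depends on unknown parameters and must be learned during sampling. Machines that do not communicate must each learn it from a small share of the data. Their random errors tend to cancel in the total sample size, while their systematic errors add up.

For a single machine, the theory goes back to Stein (1945) and Chow and Robbins (1965), and Simons (1968) measured the cost of an unknown nuisance parameter by the expected number of extra observations. Mukhopadhyay and Sen (1993) and Bose and Mukhopadhyay (1995) split a sequential experiment into a fixed number of independent pieces and obtained second-order expansions for scalar problems. For regression, Wang and Chang (2018) let $M$ machines stop separately and merged their estimates into a fixed-size confidence ellipsoid. They established first-order efficiency for fixed $M$, and Wang, Zhang and Chang (2023) extended the method to generalized linear models. Recently, Shah and Cameron (2026) proved lower bounds for local stopping when different workers estimate different bounded means. Their cost is of first order and comes from sharing an error probability among the workers.

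Here all machines sample the same model, as in Wang and Chang (2018). We ask for the smallest excess sample size that is compatible with a given running time, over all local stopping rules and all numbers of machines. To our knowledge, this trade-off has not been studied. The answer is governed by a particular feature of the ellipsoid. Its longest axis depends on an extreme eigenvalue of the design covariance, which is not differentiable where eigenvalues tie. A machine with few observations cannot follow this corner, and adding more such machines does not help. An occasional long run can repair the error, but only if the repair fits within the time allowed. This produces a jump in the minimax excess at about $(n\log n)^{1/3}$ machines.

Several of our tools come from other problems. The difficulty of removing bias for nondifferentiable functionals was studied by Doss and Sethuraman (1989) and Hirano and Porter (2012). Estimating such a functional through a best approximation, with a lower bound from the dual problem, is the method of Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter found Bernstein's constant in a minimax risk. We also use Gaussian deconvolution (see Stefanski, 1989), the three-stage sampling of Hall (1981), and the randomized levels of Rhee and Glynn (2015). The parallel running time of randomized levels in Monte Carlo estimation was examined by Wang, Blanchet and Glynn (2024).

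Section 2 formulates the problem and states the main theorem. Section 3 constructs stopping rules that attain the bounds, Section 4 compares them with the plug-in rule, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2 Running time and sample size in linear models

Consider the model
$$Y=X^\top\beta+\epsilon,\qquad X\in\mathbb R^p,$$
where $p\ge2$ is fixed. Let $F$ be the $\chi^2_p$ distribution function, and let $F(a^2)=1-\alpha$. We assume the following throughout.

**(A1)** $X\sim N(0,\Sigma)$ and $\epsilon\sim N(0,\sigma^2)$ are independent. With $\Omega=\Sigma^{-1}$ and a fixed $0<b<1$, the parameter $\theta=(\beta,\sigma^2,\Omega)$ lies in
$$\Theta=\{\beta\in\mathbb R^p,\ b\le\sigma^2\le1,\ bI\preceq\Omega\preceq I\}.$$

**(A2)** $a^2F'(a^2)\le1-\alpha$.

The upper limits in (A1) are a choice of units. Condition (A2) ensures that an experimenter who knows $\sigma^2$ and $\Sigma$ gains nothing to first order by randomizing the sample size. It holds for every $\alpha$ when $p=2$, and for every $p$ when $\alpha$ is small enough.

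### 2.1 Fixed-size confidence sets from independently stopped machines

A *distributed procedure* has a nonrandom number $M$ of machines. Each has its own stream of independent observations and its own random numbers, and the machines are independent. Machine $j$ stops at a stopping time $N_j$ of its own information. Put $N^*=\sum_jN_j$, and let $G$ be the sum of $xx^\top$ over all $N^*$ observations.

After all machines have stopped, we choose a centre $\tilde\beta$, which may be any function of the collected data, and report
$$R=\{z:(z-\tilde\beta)^\top G(z-\tilde\beta)\le d^2\lambda_{\min}(G)\}.\tag{1}$$
We take $R$ to be empty if $G$ is singular. Otherwise it is the largest ellipsoid of shape $G$ whose longest axis is at most $2d$. The procedure is *valid* if $P_\theta(\beta\in R)\ge1-\alpha$ for every $\theta\in\Theta$.

Write $\mu(H)$ for the largest eigenvalue of a symmetric matrix $H$. Replacing $G$ by $N^*\Sigma$ gives the usual ideal sample size
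$$n_\theta=n\sigma^2\mu(\Omega),\qquad n=a^2/d^2.$$
Thus $b^2n\le n_\theta\le n$, and $n\to\infty$ as $d\to0$. We define the *cost* and the *running time* of a procedure as
$$\sup_{\theta\in\Theta}(E_\theta N^*-n_\theta)\qquad\text{and}\qquad\sup_{\theta\in\Theta}E_\theta\max_jN_j,$$
respectively. Let $\mathcal C(n,T)$ be the infimum of the cost over all valid distributed procedures with running time at most $T$. There is no restriction on $M$.

### 2.2 The minimax cost

Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and norm $|\cdot|$. The Fourier transform on $\mathbb S$ is $\mathcal Fh(\omega)=\int e^{-i\langle\omega,H\rangle}h(H)\,dH$. Let $\mathcal B$ consist of the continuous real functions of polynomial growth whose distributional Fourier transform is supported in $\{|\omega|\le1\}$. Define
$$B_p=\inf_{f\in\mathcal B}\ \sup_{H\in\mathbb S}|f(H)-\mu(H)|.\tag{2}$$
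Appendix B shows that $0<B_p<\infty$ and that $B_2=B_*/\sqrt2$, where $B_*=0.28016\ldots$ is Bernstein's constant.

**Theorem 1.** *Let $T_n=n^{2/3}(\log n)^{-1/3}$. There are positive constants $c_1,\dots,c_4$, depending only on $p$, $\alpha$ and $b$, with the following properties.*

1. *For all large $n$ and all $T\ge c_2T_n$,*
$$c_3\sqrt n\le\mathcal C(n,T)\le c_4\sqrt n.$$
*The lower bound also holds if the machines communicate freely and time is unlimited.*

2. *For all large $n$ and all $T\le c_1T_n$, we have $\mathcal C(n,T)\ge T_n$.*

3. *If $T\to\infty$ and $T/T_n\to0$, then*
$$\mathcal C(n,T)\sim2\sqrt2\,B_p\,\frac{n}{\sqrt{T\log T}}.$$
*For $p=2$, the constant is $2B_*=0.5603\ldots$.*

A linear speed-up with $M$ machines means that $T$ is of order $n/M$. The critical number of machines is therefore of order $n/T_n=(n\log n)^{1/3}$. Parts 1 and 2 show that a bounded change of the time allowance, by the factor $c_2/c_1$, changes the cost by a power of $n$. The lower bounds are proved in Appendix C. The upper bounds follow from Theorems 2 and 3 below, as shown at the end of Appendix D.

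**Remark 1.** The jump also occurs for intervals. Suppose that we require $P_\theta\{|v^\top(\tilde\beta-\beta)|\le d\}\ge1-\alpha$ for each unit vector $v$, and take $a^2$ from $\chi_1^2$. Parts 2 and 3 and the upper bound in part 1 then remain true, without (A2). See Appendix A.

## 3 Bias-corrected stopping rules

By Lemma 3 in Appendix B, a Lipschitz function $f\in\mathcal B$ attains the infimum in (2). Since $\mu$ is positively homogeneous,
$$|f(\rho\Omega)/\rho-\mu(\Omega)|\le B_p/\rho\qquad\text{for all }\rho>0.\tag{3}$$
Each machine will estimate $f(\rho\Omega)/\rho$ almost without bias. Increasing $\rho$ improves (3) but makes the estimate noisier.

In this section, $\tilde\beta$ is the pooled least squares estimate. It can be computed from the local estimates and design matrices, which are sent once, after stopping.

### 3.1 Estimation and stopping on one machine

Fix $0<\delta\le1/5$. Also fix a smooth, real, even function $\zeta$ on $\mathbb S$ that equals 1 near the closed unit ball and vanishes for $|\omega|\ge1+\delta$.

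First take a pilot sample of size $r_0$. Let $\tilde\sigma^2$ be its residual mean square, clipped to $[b,1]$. Average $xx^\top$ over the pilot, clip the eigenvalues to $[1,1/b]$, and call the inverse $\tilde\Omega$.

Next choose $r$ and $\rho$, which may depend on the pilot, and take $r$ further observations. From these observations alone, compute the residual mean square $\hat\sigma^2$ and the average $S$ of $xx^\top$. Put
$$\hat\Omega=2\tilde\Omega-\tilde\Omega S\tilde\Omega,\qquad Q(\omega)=\frac{2\rho^2}{r}\operatorname{tr}(\omega\tilde\Omega\omega\tilde\Omega),\qquad\tau^2=\frac{2\rho^2\mu(\tilde\Omega)^2}{r}.$$
The form $Q(\omega)$ approximates the variance of $\langle\omega,\rho\hat\Omega\rangle$, and $Q(\omega)\le\tau^2|\omega|^2$. Define a kernel $\kappa$ by $\mathcal F\kappa=\zeta e^{Q/2}$. For a Lipschitz function $h\in\mathcal B$, estimate $h(\rho\Omega)$ by
$$\hat h=(h*\kappa)(\rho\hat\Omega).\tag{4}$$

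With $M$ machines, let $s=n/M$. Each machine uses
$$r_0=\lceil s/\log s\rceil,\qquad r=\lfloor(1-\delta)s\tilde\sigma^2\mu(\tilde\Omega)\rfloor,\qquad\hat m=s\hat\sigma^2\hat f/\rho+u,$$
where the offset $u$ is specified below. It then continues sampling until it has
$$N_j=\min\big\{\lfloor(1+\delta)s\rfloor,\ \max(r_0+r,\lceil\hat m\rceil)\big\}\tag{5}$$
observations.

### 3.2 Many machines

When $M$ is large, considerable noise in each $N_j$ is harmless, because it averages out in $N^*$. We therefore take $\rho$ nearly as large as the requirement $\hat m\ge r_0+r$ permits.

**Theorem 2.** *Suppose that $M\ge n^{1/3}$ and $s=n/M\to\infty$. In (5), choose $\rho$ so that $\tau=(1-2\delta)\sqrt{\log s}$, and put $u=(B_p+\delta)s\tilde\sigma^2/\rho$. Then the procedure is valid for all large $n$, every $N_j$ is at most $(1+\delta)n/M$, and, uniformly over $\Theta$,*
$$E_\theta N^*-n_\theta\le\frac{\sqrt2\,(2B_p+\delta)+o(1)}{(1-2\delta)\sqrt{1-\delta}}\sqrt{\frac{Mn_\theta}{\log(n/M)}}.$$

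### 3.3 Fewer machines and an occasional long run

Now suppose that $1\le M\le(n\log n)^{1/3}$, and take the nonrandom value $\rho=(b/5)\sqrt{s\log s}$. Rule (5) leaves an error of order $n/\rho$ in $E_\theta N^*$. One machine can reduce this error to order $\sqrt n$ by occasionally taking a much larger sample.

Let $g(H)=f(H)-2f(H/2)$. Then $g\in\mathcal B$ and $|g|\le3B_p$. Put $\rho_i=2^i\rho$ and $t_i=\lceil\rho_i^2\rceil$, and let $J$ be the smallest $i\ge0$ with $\rho_i\ge\sqrt n$.

A *run of level $i$* uses fresh observations. It computes (4) for $h=g$, with $r_0=r=t_i$ and with $\rho_i$ in place of $\rho$, and forms
$$W_i=\min(\hat\sigma^2,2)\,\hat g.$$
In such a run $\tau^2\le2$, so Lemma 5 gives a constant $A_1$ with $|W_i|\le A_1$. The run continues until its length is
$$N_0=\lceil t_i(3+W_i/A_1)\rceil\in[2t_i,4t_i].$$

All machines first follow (5), with
$$u=\frac{A\sqrt n-u_0}{M},\qquad u_0=3A_1n\sum_{i=1}^J\rho_i^{-1}.$$
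Machine 1 then makes at most one additional run. It chooses level $i\in\{1,\dots,J\}$ with probability $\pi_i=A_1n/(\rho_it_i)$, independently of its data. With the remaining probability it makes no run, and $N_0=0$. This is well defined for large $n$, because $\sum_i\pi_i\le A_1n/\rho^3=O(1/\log n)$.

**Theorem 3.** *There are constants $A$ and $C$ such that, for all large $n$ and all $1\le M\le(n\log n)^{1/3}$, this procedure is valid and has cost at most $C\sqrt n$. With the additional run included in the sample size of machine 1, we have, uniformly over $\Theta$,*
$$E_\theta\max_jN_j\le\frac{n_\theta}{M}\left\{1+o(1)+C\sqrt{\frac{M^3}{n\log n}}\right\}.$$

Thus $M=o((n\log n)^{1/3})$ machines achieve the full speed-up by the factor $M$, at the same order of cost as one machine. Theorems 2 and 3 are proved in Appendix D.

**Remark 2.** The long runs cannot be avoided. If $N_j\le T$ is required with probability one, Appendix C shows that every valid procedure has cost at least $\{2\sqrt2B_p-o(1)\}n/\sqrt{T\log T}-1$ as $T\to\infty$. This is of larger order than $\sqrt n$ whenever $T=o(n/\log n)$.

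## 4 Comparison with the plug-in rule

Let $G_{jk}$ and $\hat\sigma^2_{jk}$ be the sum of $xx^\top$ and the residual mean square from the first $k$ observations on machine $j$. With equal shares $a^2/M$ and a fixed $n_0>p$, the rule of Wang and Chang (2018) is
$$N_j=\inf\{k\ge n_0:\lambda_{\min}(G_{jk})\ge(n/M)(\hat\sigma^2_{jk}+1/k)\}.\tag{6}$$
Their Section 2 prints the eigenvalue factor as $\lambda_{\min}(G_{jk}/k)$. We read it as the reciprocal, which gives the axis length $2d$ and agrees with their Section 3.

**Theorem 4.** *Let $\sigma^2=1$ and $\Sigma=I$, and let $Z$ be a standard normal element of $\mathbb S$. If $n/M\to\infty$, then rule (6) satisfies*
$$EN^*-n\sim\sqrt2\,E\mu(Z)\,\sqrt{Mn}.$$
*For $p=2$, the constant is $\sqrt{\pi/2}$.*

The proof is in Appendix E. The rule is efficient to first order. Its excess, however, is larger than the minimax cost by a factor of order $\sqrt M$ below the threshold, and of order $\sqrt{\log(n/M)}$ above it. Table 1 collects the formulas for two covariates.

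**Table 1.** Asymptotic excess sample size for $p=2$.

| Number of machines | Rule (6) at $\sigma^2=1$, $\Sigma=I$ | Minimax cost at full speed-up |
|---|---|---|
| $M\ll(n\log n)^{1/3}$ | $1.2533\sqrt{Mn}$ | of order $\sqrt n$ |
| $(n\log n)^{1/3}\ll M\ll n$ | $1.2533\sqrt{Mn}$ | $0.5603\sqrt{Mn/\log(n/M)}$ |

## 5 Discussion and closing remarks

We have determined how far independent stopping can speed up fixed-size confidence estimation before it raises the order of the excess sample size. The lower bounds allow arbitrary pooling of the data after stopping, so a better final estimate cannot remove the loss. They come from designs near $\Sigma\propto I$, that is, from nearly uncorrelated covariates on a common scale.

The results are asymptotic, and we have not tested the rules by simulation. The kernel in (4) may be expensive to compute when $p$ is large. The upper bounds use normality, and we have not treated adaptive selection of covariates or spherical confidence sets, which have different ideal sample sizes. Parts 2 and 3 of Theorem 1 use the independence of the machines and do not cover a shared random seed. The behaviour of $\mathcal C(n,T)$ between $c_1T_n$ and $c_2T_n$ remains open, as does the numerical value of $B_p$ for $p\ge3$.

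## Appendix

The letters $c$ and $C$ denote positive constants that do not depend on $n$, $M$, $T$ or $\theta$. All error terms are uniform over $\Theta$.

### A. Coverage probability and expected sample size

List the observations so that each decision to sample depends only on earlier entries and on random numbers. For a distributed procedure, list them machine by machine. If there is communication, list them in the order taken. Continue the list with fresh observations. Then $N^*$ is a stopping time for a single independent sequence. If $EN^*<\infty$, Wald's identities give
$$EG=(EN^*)\Sigma,\qquad E|G-N^*\Sigma|^2\le C\,EN^*.\tag{A.1}$$

Put $\Phi(w)=F(a^2w)$. For all $w\ge0$,
$$-C(w-1)^2\le\Phi(w)-(1-\alpha)-\Phi'(1)(w-1)\le0.\tag{A.2}$$
The left inequality holds because $\Phi$ is bounded, and smooth near 1.

For the right inequality, note that $F$ is strictly convex on $[0,p-2]$ and concave thereafter, so (A2) forces $a^2>p-2$. The tangent at $a^2$ therefore lies above $F$ on $[p-2,\infty)$. By (A2) it is nonnegative at 0, and so by convexity it also lies above $F$ on $[0,p-2]$.

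The first lemma averages over a prior, in the manner of Stein and Wald (1947).

**Lemma 1.** *Consider a valid procedure of finite cost, with or without communication. Fix $\sigma^2=1$ and $\Omega$, and let $\bar E$ denote expectation when $\beta\sim N(0,I)$. Then*
$$1-\alpha\le\bar E\,\Phi\Big(\frac{\lambda_{\min}(G)+1}{n}\Big),\qquad\bar E\lambda_{\min}(G)\ge n-1,\qquad\bar EN^*\ge n\mu(\Omega)-1.$$

**Proof.** Write $\lambda=\lambda_{\min}(G)$. Whatever the stopping rules, the posterior law of $\beta$ is normal with covariance $(G+I)^{-1}$.

A centred normal law gives a symmetric convex set at least as much mass as any translate of that set (Anderson, 1955). When $\lambda>0$, the posterior probability of $R$ is thus at most $P(\xi^\top G\xi\le d^2\lambda)$, where $\xi\sim N(0,(G+I)^{-1})$. Diagonalizing $G$ shows that $\xi^\top G\xi$ is at least $\lambda/(\lambda+1)$ times a $\chi_p^2$ variable. Hence this probability is at most $F(d^2(\lambda+1))$. When $\lambda=0$, the set $R$ is empty. This proves the first claim.

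The second claim follows from (A.2). For the third, (A.1) gives $\bar E\lambda\le\lambda_{\min}(\bar EG)=\bar EN^*/\mu(\Omega)$, and $\mu(\Omega)\le1$. ∎

Call a stopping rule *invariant* if it is unchanged when every response $y$ is replaced by $y+x^\top z$, for any fixed $z$. The rules of Section 3 are invariant, because they use the responses only through residual mean squares.

**Lemma 2.** *Suppose that the stopping rules are invariant, that $N^*\ge p$, and that $\tilde\beta$ is the pooled least squares estimate. Put $D=E_\theta N^*-n_\theta$ and $V=\operatorname{Var}_\theta N^*$. There is a constant $C_0$ such that $P_\theta(\beta\in R)\ge1-\alpha$ whenever*
$$C_0(\sqrt n+V/n)\le D\le n/C_0.$$

**Proof.** Fix $k_1,\dots,k_M$, and consider the regression on the first $k_j$ observations of each machine $j$. By invariance, the event $\{N_j=k_j\text{ for all }j\}$ depends only on the covariates, the random numbers and the residuals of this regression. Given the covariates, it is therefore independent of the least squares estimate. Summing over $k_1,\dots,k_M$ gives
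$$P_\theta(\beta\in R)=E\Phi(w),\qquad w=\lambda_{\min}(G)/(n\sigma^2).$$

We have $|w-N^*/n_\theta|\le|G-N^*\Sigma|/(n\sigma^2)$. For $0\le D\le n$, (A.1) then gives $E(w-N^*/n_\theta)^2\le C/n$. By (A.2),
$$n\{P_\theta(\beta\in R)-(1-\alpha)\}\ge\Phi'(1)D-C\{\sqrt n+(D^2+V)/n\}.$$
The right side is nonnegative under the stated condition if $C_0$ is large. ∎

**Proof of Remark 1**: Let $F$ now be the $\chi_1^2$ distribution function. It is concave, so (A.2) holds.

Take $v$ to be a unit eigenvector of $\Omega$ for the eigenvalue $\mu(\Omega)$. In Lemma 1, the posterior variance of $v^\top\beta$ is at least $1/(v^\top Gv+1)$. Hence $1-\alpha\le\bar E\Phi((v^\top Gv+1)/n)$, and again $\bar EN^*\ge n\mu(\Omega)-1$.

In Lemma 2, the coverage for any unit vector $v$ is $EF(d^2/(\sigma^2v^\top G^{-1}v))\ge E\Phi(w)$, so that lemma also holds. The assertions in Remark 1 use the coverage requirement only through these two facts. ∎

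### B. Properties of the constant $B_p$

Bernstein's constant $B_*$ is the uniform distance on $\mathbb R$ from $|x|$ to the entire functions of exponential type at most 1. By a theorem of Bernstein (see Lubinsky, 2007), it is also the limit of $k$ times the error of best uniform approximation of $|x|$ on $[-1,1]$ by polynomials of degree $k$. Varga and Carpenter (1985) computed its value.

We use the Paley–Wiener–Schwartz theorem in the following form. A continuous function of polynomial growth has its Fourier transform supported in the unit ball if and only if it has an entire extension bounded by $C(1+|z|)^ke^{|\operatorname{Im}z|}$ for some $k$. In one variable, these are exactly the entire functions of type at most 1 that have polynomial growth on $\mathbb R$.

Let $\mathcal P$ be the space of real Schwartz functions on $\mathbb S$ whose Fourier transforms vanish near the closed unit ball.

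**Lemma 3.** *The infimum in (2) is finite and is attained by a Lipschitz function. Moreover,*
$$B_p=\sup\Big\{\int\mu\psi:\ \psi\in\mathcal P,\ \|\psi\|_1\le1\Big\},\tag{A.3}$$
*and $B_p\ge B_*/\sqrt2$, with equality when $p=2$.*

**Proof.** Let $\mathcal F\kappa_0$ be smooth, real, even, supported in the unit ball and equal to 1 at 0. Then $\mu*\kappa_0\in\mathcal B$. Since $\mu$ is 1-Lipschitz, $B_p\le\int|H||\kappa_0(H)|\,dH<\infty$.

Call the supremum in (A.3) $B'$. Every member of $\mathcal B$ annihilates $\mathcal P$, so $B'\le B_p$. By the Hahn–Banach theorem, there is a function $h_0$ with $\|h_0\|_\infty=B'$ and $\int h_0\psi=\int\mu\psi$ for all $\psi\in\mathcal P$. Then $f=\mu-h_0$ annihilates $\mathcal P$, so $\mathcal Ff$ is supported in the unit ball.

With $\mathcal F\kappa_1=\zeta$, it follows that $f=\mu*\kappa_1-h_0*\kappa_1$ almost everywhere. The right side is Lipschitz, belongs to $\mathcal B$, and is within $B'$ of $\mu$. This proves attainment and (A.3).

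Let $H_1=\operatorname{diag}(1,-1,0,\dots,0)/\sqrt2$. Then $|H_1|=1$ and $\mu(xH_1)=|x|/\sqrt2$. The function $x\mapsto f(xH_1)$ has type at most 1, so $B_p\ge B_*/\sqrt2$.

Finally, let $p=2$. Then $\mu(H)=\operatorname{tr}(H)/2+|H^0|/\sqrt2$, where the traceless part $H^0$ ranges over a plane. Let $f_0$ have type at most 1 and be within $B_*+\eta$ of $|x|$. By symmetrizing, we may take $f_0$ real on $\mathbb R$ and even. Then $f_0((z_1^2+z_2^2)^{1/2})$ is entire, and $|\operatorname{Im}(z_1^2+z_2^2)^{1/2}|\le|\operatorname{Im}z|$. Hence $\operatorname{tr}(H)/2+f_0(|H^0|)/\sqrt2$ belongs to $\mathcal B$. Letting $\eta\to0$ gives $B_2\le B_*/\sqrt2$. ∎

### C. Proof of the lower bounds in Theorem 1

**The bound of order $\sqrt n$**: Take $\sigma^2=1$ and $\Sigma=I$, and use the prior of Lemma 1. Let $G_k$ be the sum of $xx^\top$ over the first $k$ entries of the list in Appendix A. A superscript 0 denotes the traceless part of a matrix.

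Write $\lambda_{\min}(G^0)=-x$. The matrix $G^0+xI$ is nonnegative definite with trace $px$, so $|G^0|\le|G^0+xI|\le px$. Thus $\lambda_{\min}(G)\le(\operatorname{tr}G-|G^0|)/p$. By Lemma 1 and (A.1),
$$\bar EN^*-n\ge\bar E|G^0|/p-1.\tag{A.4}$$

Let $k=\lfloor\eta n\rfloor$. Since $\Phi(w)\le Cw$, Lemma 1 gives
$$1-\alpha\le\bar P(N^*\ge k)+C\,\bar E(\operatorname{tr}G_k/p+1)/n\le\bar P(N^*\ge k)+C(\eta+1/n).$$
Fix $\eta>0$ so small that $\bar P(N^*\ge k)\ge(1-\alpha)/2$ for large $n$.

Because $p\ge2$, the matrix $G_k^0/\sqrt k$ has a nondegenerate normal limit. Hence $\bar P(|G_k^0|\le c\sqrt n)\le(1-\alpha)/4$ for some $c>0$ and all large $n$. On $\{N^*\ge k\}$, Wald's identity shows that the conditional mean of $G^0$ at time $k$ is $G_k^0$. By Jensen's inequality,
$$\bar E|G^0|\ge\bar E\big[|G_k^0|\,1\{N^*\ge k\}\big]\ge c(1-\alpha)\sqrt n/4.$$
Together with (A.4), this proves the lower bound in part 1. ∎

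The next lemma limits how closely the mean of a nonnegative statistic can follow $\mu(\Omega)$. It assumes no bound on the variance, which is why it applies to any number of machines.

**Lemma 4.** *Let $U\ge0$ be a function of $t$ independent $N(0,\Omega^{-1})$ vectors and of an independent random element whose law does not depend on $\Omega$. Suppose that, for all $bI\preceq\Omega\preceq I$, the bias $E_\Omega U-\mu(\Omega)$ lies in one subinterval of $[-1,1]$ of length $l$. Then, as $t\to\infty$ and uniformly in $U$,*
$$l\ge\frac{2\sqrt2B_p-o(1)}{\sqrt{t\log t}}.$$

**Proof.** Let $q=\dim\mathbb S$, and let $\phi$ be the standard normal density on $\mathbb S$. Fix $\eta\in(0,1)$, $\nu\in(b,1)$ and $\psi\in\mathcal P$ with $\|\psi\|_1\le1$. Put
$$\tau^2=(1+\eta)\log t,\qquad L=t^{\eta/(8q)},\qquad\psi_\tau(H)=\tau^q\psi(\tau H).$$
Since $\psi$ is a Schwartz function, $\int_{|H|>L}(1+|H|)|\psi_\tau|$ tends to zero faster than any power of $t$.

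We first show that, for large $t$ and every $z\in\mathbb S$,
$$\Big|\int_{|H|\le L}\phi(z-H)\psi_\tau(H)\,dH\Big|\le C\tau^qe^{-\tau^2/2}\int_{|H|\le3L}\phi(z-H)\,dH.\tag{A.5}$$
The transform $\mathcal F\psi_\tau$ is bounded by 1 and vanishes for $|\omega|\le\tau$. Fourier inversion therefore gives $\|\phi*\psi_\tau\|_\infty\le C\tau^qe^{-\tau^2/2}$. If $|z|\le2L$, the integral on the right of (A.5) is at least $1/2$, and (A.5) follows from the tail bound for $\psi_\tau$.

If $|z|>2L$, the left side of (A.5) is at most $C\exp\{-(|z|-L)^2/2\}$. Integrating over the unit ball centred at $2Lz/|z|$ shows that the integral on the right is at least $c\exp\{-(|z|-2L+1)^2/2\}$. The ratio of these two bounds is at most $Ce^{-L^2/2}$, which proves (A.5) in this case too.

For $|H|\le3L$, put $\Omega_H=\nu(I+\sqrt{2/t}\,H)$. This lies between $bI$ and $I$ when $t$ is large. With $Z=(tI-\nu\sum_ix_ix_i^\top)/\sqrt{2t}$, the likelihood ratio of $\Omega_H$ to $\Omega_0$ is exactly $e^{\Lambda(H)}\phi(Z-H)/\phi(Z)$, where
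$$\Lambda(H)=\frac t2\log\det\big(I+\sqrt{2/t}\,H\big)-\sqrt{t/2}\,\operatorname{tr}H+\frac{|H|^2}{2}=O\big(|H|^3/\sqrt t\big).$$
Note that $L^3/\sqrt t\to0$. Let $v(H)=E_{\Omega_H}U\in[0,2]$, and let
$$v_0(H)=e^{-\Lambda(H)}v(H)=E_{\Omega_0}\{U\phi(Z-H)/\phi(Z)\}.$$
Then $0\le v_0\le4$ and $|v-v_0|\le C|H|^3/\sqrt t$.

Multiply (A.5) at $z=Z$ by $U/\phi(Z)\ge0$ and take expectations. This bounds $|\int_{|H|\le L}v_0\psi_\tau|$ by $C\tau^qe^{-\tau^2/2}L^q$. Consequently,
$$\Big|\int_{|H|\le L}v\psi_\tau\Big|\le C\tau^qt^{-1/2-3\eta/8}+C\tau^{-3}t^{-1/2}=o\Big(\frac1{\tau\sqrt t}\Big).\tag{A.6}$$

On the other hand, $\mu(\Omega_H)=\nu+\nu\sqrt{2/t}\,\mu(H)$. So $v(H)$ is within $l/2$ of $\nu\sqrt{2/t}\,\mu(H)$ plus a bounded constant. We have $\int\psi_\tau=0$ and $\int\mu\psi_\tau=\tau^{-1}\int\mu\psi$. Hence (A.6) and the tail bound give
$$\frac l2\ge\frac{\nu\sqrt2\int\mu\psi-o(1)}{\tau\sqrt t}.$$
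Let $\nu\to1$ and $\eta\to0$, and apply (A.3). ∎

**The bounds in parts 2 and 3**: Consider a valid distributed procedure with running time at most $T$ and cost $\mathcal C$. For large $n$, we know that $\mathcal C\ge0$. Fix $\delta>0$, and put $t=\lceil(1+\delta)T\rceil$ and $N_{\max}=\max_jN_j$.

For $k\ge t$, Markov's inequality gives $P_\theta(N_{\max}>k)\le1/(1+\delta)$. By independence of the machines,
$$\sum_jP_\theta(N_j>k)\le-\log P_\theta(N_{\max}\le k)\le(1+1/\delta)P_\theta(N_{\max}>k).$$
Summing over $k\ge t$ yields
$$\sum_jE_\theta(N_j-t)_+\le(1+1/\delta)T.\tag{A.7}$$

Take $\sigma^2=1$ and $\beta\sim N(0,I)$. Apply all the stopping rules to one common stream, and put $U=n^{-1}\sum_j\min(N_j,t)$. Using a common stream does not change the expectation of any term. The statistic $U$ depends on $t$ covariate vectors, and otherwise only on $\beta$, the errors and the random numbers, whose law is free of $\Omega$. By Lemma 1 and (A.7),
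$$-1-(1+1/\delta)T\le n\{\bar EU-\mu(\Omega)\}\le\mathcal C.$$
It follows that, as $T\to\infty$,
$$\mathcal C+1+(1+1/\delta)T\ge\frac{\{2\sqrt2B_p-o(1)\}\,n}{\sqrt{(1+\delta)T\log T}}.\tag{A.8}$$
Indeed, this is trivial if the left side exceeds $n$, and otherwise Lemma 4 applies.

If $T=o(T_n)$, then $T=o(n/\sqrt{T\log T})$. Since $\delta$ is arbitrary, (A.8) proves the lower bound in part 3.

For part 2, take $\delta=1$ and $T=c_1T_n$. Since $n/\sqrt{T_n\log n}=T_n$, (A.8) gives $\mathcal C\ge(c/\sqrt{c_1}-2c_1)T_n-1$. This exceeds $T_n$ if $c_1$ is small. Smaller values of $T$ are covered by monotonicity.

If $N_j\le T$ with probability one, the left side of (A.7) is zero. The term $(1+1/\delta)T$ then disappears from (A.8), which proves Remark 2. ∎

### D. Properties of the bias-corrected rules

Write $\|\cdot\|_k$ for the $L^k$ norm of a random variable, and $E_0$ for expectation given the pilot. Put
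$$\Delta=|\tilde\Omega-\Omega|+|\tilde\sigma^2-\sigma^2|,\qquad K=\exp\{(1+2\delta)^2\tau^2/2\}.$$
Clipping is a projection onto a convex set that contains the true value, and inversion is Lipschitz on the set of clipped matrices. Hence $\|\Delta\|_k=O(r_0^{-1/2})$ for every $k$. Given the pilot, $\hat\sigma^2$ has mean $\sigma^2$ and is independent of $S$.

**Lemma 5.** *We have $|\hat f-\rho\mu(\hat\Omega)|\le CK$ and $|\hat g|\le CK$. For $h=f$ and $h=g$,*
$$|E_0\hat h-h(\rho\Omega)|\le C\{K(\Delta+r^{-1/2})+\rho\Delta^2\}.$$

**Proof.** The function $\mathcal F\kappa$ is supported in $|\omega|\le1+\delta$. Its derivatives of any fixed order are bounded by a polynomial in $\tau$ times $\exp\{(1+\delta)^2\tau^2/2\}$. Fourier inversion and integration by parts give
$$(1+\tau)^3\int(1+|H|)\,|\nabla^i\kappa(H)|\,dH\le CK,\qquad i=0,1,2.\tag{A.9}$$
Since $\int\kappa=1$, we have $|f*\kappa-\mu|\le\int(B_p+|H|)|\kappa|$. Also $|g*\kappa|\le3B_p\int|\kappa|$. This proves the first two bounds. Because $h$ is Lipschitz, (A.9) also bounds the second and third derivatives of $h*\kappa$ by $CK/(1+\tau)^3$.

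Condition on the pilot, and write $\rho\hat\Omega=\rho\Omega'+\sum_{i=1}^r\xi_i$, where
$$\Omega'=\Omega-(\tilde\Omega-\Omega)\Sigma(\tilde\Omega-\Omega),\qquad\xi_i=-\frac\rho r\,\tilde\Omega(x_ix_i^\top-\Sigma)\tilde\Omega.$$
The $\xi_i$ are independent and centred, with $E_0|\xi_i|^3\le C\tau^3r^{-3/2}$. With $\Gamma=\tilde\Omega\Sigma\tilde\Omega$, the variance of $\langle\omega,\xi_i\rangle$ is $2\rho^2r^{-2}\operatorname{tr}(\omega\Gamma\omega\Gamma)$. Since $|\Gamma-\tilde\Omega|\le C\Delta$, this differs from $Q(\omega)/r$ by at most $C\tau^2\Delta|\omega|^2/r$.

Following Lindeberg's method, replace the $\xi_i$ one at a time by independent centred normal matrices with variance form $Q/r$. By Taylor's formula, the total change in $E_0\hat h$ is at most
$$CK(1+\tau)^{-3}(\tau^2\Delta+\tau^3r^{-1/2}).$$
After the replacement, the expectation is $(h*\kappa*\gamma_Q)(\rho\Omega')$, where $\gamma_Q$ is the normal law with Fourier transform $e^{-Q/2}$. The transform of $\kappa*\gamma_Q$ is $\zeta$, which equals 1 near the support of $\mathcal Fh$. This expectation is therefore $h(\rho\Omega')$. Finally, $|h(\rho\Omega')-h(\rho\Omega)|\le C\rho\Delta^2$. ∎

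**Lemma 6.** *Let $s\to\infty$ and $m=n_\theta/M$. Suppose that, uniformly over pilot samples, $\rho\asymp\sqrt{s\log s}$, $u=O(\sqrt s)$ and $K\le s^\gamma$, for a fixed $0<\gamma<1/2$. Then rule (5) satisfies, for every $k\ge1$,*
$$\|N_j-m\|_k=O(s^{1/2+\gamma}),\qquad EN_j=E\{s\sigma^2f(\rho\Omega)/\rho+u\}+O(s^\gamma).$$

**Proof.** For large $s$ we have $r\ge b^2s/2$. By the decomposition in the preceding proof, $|\hat\Omega-\Omega|$ has $L^k$ norm $O(s^{-1/2})$. The same holds for $\hat\sigma^2-\sigma^2$. Lemma 5 gives $|\hat f/\rho-\mu(\Omega)|\le CK/\rho+|\hat\Omega-\Omega|$, so $\|\hat m-m\|_k=O(s^{1/2+\gamma})$.

By conditional independence, $E\hat m=E\{s\sigma^2E_0\hat f/\rho+u\}$. By Lemma 5, replacing $E_0\hat f$ with $f(\rho\Omega)$ changes this by at most
$$C\sqrt{s/\log s}\ s^\gamma(E\Delta+s^{-1/2})+Cs\,E\Delta^2=O(s^\gamma+\log s).$$
Both claims thus hold with $\hat m$ in place of $N_j$.

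We have $b^2s\le m\le s$ and $r_0+r\le(1-\delta)m+Cs\Delta+o(s)$. Hence $N_j=\lceil\hat m\rceil$ unless $\Delta>c$ or $|\hat m-m|>cs$. By the moment bounds, this exceptional event has probability smaller than any power of $1/s$. The Cauchy–Schwarz inequality then gives $\|N_j-\hat m\|_k=O(1)$. ∎

**Proof of Theorem 2**: Here $K=s^\gamma$ with $2\gamma=(1-4\delta^2)^2<1$, so Lemma 6 applies. Since $1/\rho=\sqrt{2/r}\,\mu(\tilde\Omega)/\tau$, both $E(s\sigma^2/\rho)$ and $E(s\tilde\sigma^2/\rho)$ are asymptotic to
$$e_s=\frac{\sqrt{2m}}{\tau\sqrt{1-\delta}}.$$
Also $s^\gamma=o(e_s)$. By (3) and Lemma 6,
$$\{\delta-o(1)\}Me_s\le D\le\{2B_p+\delta+o(1)\}Me_s.$$
The right inequality is the stated bound.

The two inequalities together show that $D\asymp n/\sqrt{s\log s}=o(n)$. Since $s\le n^{2/3}$, we have $D/\sqrt n\to\infty$ and $D\ge cs/\sqrt{\log s}$. By independence, $V/n=O(s^{2\gamma})=o(D)$. Lemma 2 now gives validity. ∎

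**Proof of Theorem 3**: Here $T_n\le s\le n$. In rule (5), $\tau^2\le4\rho^2/(b^2s)=(4/25)\log s$, so $K\le e^{\tau^2}\le s^{1/5}$. Since $u_0\le3A_1n/\rho$, we also have $u=O(\sqrt s)$.

Let $N'$ be the total sample size under (5), so that $N^*=N'+N_0$. Note that $Ms^{1/5}=ns^{-4/5}=o(\sqrt n)$. Lemma 6 therefore gives, for each fixed $A$,
$$EN'=\frac{n\sigma^2f(\rho\Omega)}{\rho}+A\sqrt n-u_0+o(\sqrt n),\qquad\operatorname{Var}N'=O(ns^{2/5})=o(n^{3/2}).\tag{A.10}$$

In a run of level $i$, $E\min(\hat\sigma^2,2)=\sigma^2+O(1/t_i)$. By independence and Lemma 5, $EW_i=\sigma^2g(\rho_i\Omega)+O(1/\rho_i)$. Moreover,
$$\frac{g(\rho_i\Omega)}{\rho_i}=\frac{f(\rho_i\Omega)}{\rho_i}-\frac{f(\rho_{i-1}\Omega)}{\rho_{i-1}}.$$
The contributions of the levels thus telescope:
$$EN_0=u_0+n\sum_{i=1}^J\frac{EW_i}{\rho_i}+O(1)=u_0+n\sigma^2\Big\{\frac{f(\rho_J\Omega)}{\rho_J}-\frac{f(\rho\Omega)}{\rho}\Big\}+O\Big(\frac n{\rho^2}+1\Big).$$
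The error term is $o(\sqrt n)$. Adding (A.10), and using (3) with $\rho_J\ge\sqrt n$, we obtain
$$|D-A\sqrt n|\le\{B_p+o(1)\}\sqrt n.$$

If $J=0$, then $N_0=0$. Otherwise $\rho_J<2\sqrt n$, and
$$EN_0^2\le16\sum_{i=1}^J\pi_it_i^2\le Cn\sum_{i=1}^J\rho_i\le Cn^{3/2},$$
where $C$ does not depend on $A$. As $N_0$ is independent of $N'$, we get $V/n\le\{C+o(1)\}\sqrt n$. For a sufficiently large fixed $A$, Lemma 2 gives validity, and the cost is $O(\sqrt n)$.

It remains to bound the running time. For large $n$ we have $M\le s$. By Lemma 6 with $k=10$, the expected maximum of the sample sizes (5) is at most
$$m+M^{1/10}O(s^{7/10})=m\{1+o(1)\}.$$
The additional run adds at most
$$EN_0\le4\sum_i\pi_it_i\le\frac{4A_1n}{\rho}\le Cm\sqrt{\frac{M^3}{n\log n}}.\qquad∎$$

**The upper bounds in Theorem 1**: Theorem 3 with $M=\lfloor(n\log n)^{1/3}\rfloor$ gives running time $O(T_n)$ and cost $O(\sqrt n)$. This completes part 1.

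For part 3, apply Theorem 2 with $M=\lceil(1+\delta)n/T\rceil$, which is at least $n^{1/3}$. Every $N_j$ is then at most $T$, and $n/M\sim T/(1+\delta)$. Use $n_\theta\le n$, and let $\delta\to0$. ∎

### E. Proof of Theorem 4

Put $s=n/M$ and omit the index $j$. Rule (6) becomes
$$N=\inf\{k\ge n_0:k\ge sY_k\},\qquad Y_k=\frac{\hat\sigma_k^2+1/k}{\lambda_{\min}(G_k/k)}.$$
By the recursive residual representation, $(k-p)\hat\sigma_k^2$ is a partial sum of independent $\chi_1^2$ variables, independent of the covariates. Both $\hat\sigma_k^2$ and $G_k/k$ are therefore running averages of independent subexponential terms, and hence reverse martingales. The maximal form of Chernoff's bound gives
$$P\Big(\sup_{k\ge l}|Y_k-1|\ge x\Big)\le Ce^{-clx^2},\qquad0<x\le1,\quad l\ge n_0.\tag{A.11}$$

We first rule out early and late stopping.

- Stopping at some $k\le s^{1/3}$ requires $\lambda_{\min}(G_k)\ge s/k\ge s^{2/3}$. The first diagonal entry of $G_{\lfloor s^{1/3}\rfloor}$, which is a $\chi^2_{\lfloor s^{1/3}\rfloor}$ variable, must then be at least $s^{2/3}$.
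- Stopping at some $s^{1/3}<k\le s/2$ requires $Y_k\le1/2$.
- For $k\ge2s$, the event $N>k$ requires $Y_k>2$.

By the chi-square tail bound and (A.11), the event $N\notin(s/2,2s+1]$ thus contributes $o(1)$ to $E(N-s)^2$. On its complement,
$$sY_N\le N<sY_{N-1}+1,\tag{A.12}$$
so $|N-s|\le1+s\min(1,\sup_{k\ge s/3}|Y_k-1|)$. Another application of (A.11) gives $E(N-s)^2=O(s)$. Hence $N/s\to1$ in probability, and $(N-s)/\sqrt s$ is uniformly integrable.

The pair $\sqrt{k/2}\,(\hat\sigma_k^2-1,\ I-G_k/k)$ converges in law to $(\xi,Z)$, where $\xi\sim N(0,1)$ is independent of $Z$. By the theorem of Anscombe (1952), a central limit theorem for averages of independent, identically distributed terms continues to hold at a random index whose ratio to $s$ tends to 1 in probability. Apply this at $N$. Using (A.12) and $\sqrt s\,(Y_N-Y_{N-1})\to0$ in probability, we obtain
$$\frac{N-s}{\sqrt s}\longrightarrow\sqrt2\,\{\xi+\mu(Z)\}\quad\text{in distribution}.$$
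Taking expectations and multiplying by $M\sqrt s=\sqrt{Mn}$ proves the theorem. When $p=2$, $\sqrt2\,E\mu(Z)=E|Z^0|$ is the mean length of a standard normal vector in the plane, which is $\sqrt{\pi/2}$. ∎
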